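# Near-Minimax Equilibrium Learning in Risk-Sensitive Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online self-play in general-sum Markov games whose agents maximize entropic risk measures with different parameters $\beta_m$. For horizon $H$, $S$ states, $A$ joint actions and $K$ episodes, Fei and Xu (2024) bounded a risk-balanced regret by $\widetilde O(\sqrt{H^4S^2AK})$. We obtain $\widetilde O(\sqrt{H^3SAK})$ for a stricter regret, in which the normalization of agent $m$ is smaller by the factor $e^{|\beta_m|H/2}$. The bound covers Nash, correlated and coarse correlated equilibria, holds for every $K$, and has no lower-order term. We also prove a lower bound for Nash equilibria that grows with the product of the action-set sizes. For a fixed number of agents, bounded risk parameters and $K$ above an explicit threshold, the two bounds determine the minimax Nash regret up to logarithmic factors, whatever the sizes of the action sets.

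## 1 Introduction

Agents who share an environment need not share an attitude to risk. A standard model lets agent $m\in[M]$ evaluate its total reward $R_m$ by the entropic risk measure
$$V_m=\frac1{\beta_m}\log\mathbb E\,e^{\beta_mR_m}.$$
A positive $\beta_m$ describes a risk-seeking agent and a negative one a risk-averse agent. The larger $|\beta_m|$ is, the more $V_m$ depends on rare events, and the harder it is to estimate.

Fei and Xu (2024) observed that the usual equilibrium regret is therefore dominated by the most risk-sensitive agent, a phenomenon they called equilibrium bias. They divided the incentive of agent $m$ to deviate by
$$\Phi_H(\beta_m)=\frac{e^{|\beta_m|H}-1}{|\beta_m|H}$$
and bounded the resulting regret by $\widetilde O(\sqrt{H^4S^2AK})$. Their lower bound is $\widetilde\Omega(\sqrt{H^2K})$. It assumes $\log\log K\gtrsim\max_m|\beta_m|(H-1)$, so that exponential factors count as polylogarithmic. This leaves open the dependence on $H$, $S$, $A$ and the risk parameters.

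In this paper we address all four. Our contributions are as follows.

- We give a self-play algorithm with regret $\widetilde O(\sqrt{H^3SAK})$ under the normalization $e^{-|\beta_m|H/2}\Phi_H(\beta_m)$. Up to logarithms, this improves the guarantee of every agent $m$ by the factor $\sqrt{HS}\,e^{|\beta_m|H/2}$, for all $K$.
- We show that this normalization is necessary for each agent, up to a factor $O(e^{|\beta_m|/2})$ that does not grow with the horizon.
- We show that Nash regret must scale with $\sqrt{\prod_mA_m}$, up to logarithms for fixed $M$, jointly with the other factors in the upper bound. Embedding a single-agent problem gives only $\sqrt{\max_mA_m}$.

## 2 Related Work

For risk-neutral general-sum games, Liu et al. (2021) prove regret $\widetilde O(\sqrt{H^4S^2AK})$. Their sharper rate, $\widetilde O(\sqrt{H^3SAK})$ plus a lower-order term, is for two-player zero-sum games. Jin et al. (2021) and Song et al. (2021) avoid the joint action space in sample-complexity bounds for non-Markov correlated and coarse correlated equilibria. For Nash equilibria at constant accuracy, query and communication lower bounds appear in Babichenko (2016) and Göös and Rubinstein (2018), and Song et al. (2021) give a sample lower bound exponential in $M$. These results do not identify the coefficient of $\sqrt K$ in the regret.

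Single-agent regret under entropic risk is studied by Fei et al. (2020, 2021), Liang and Luo (2022) and Hu and Leung (2023). Their worst-case upper bounds all grow at least as $e^{|\beta|H}$. Essakine and Vernade (2026) obtain the sharp exponential factor for single-agent best-policy identification at sufficiently small error, and our normalization is the regret counterpart of their factor. Bahrami et al. (2026) close the exponential gap for discounted problems with a generative model. In games, Gonzales et al. (2026) study risk-sensitive quantal response equilibria, a different solution concept. For the problem considered here, the best earlier bound we know is that of Fei and Xu (2024).

Our proofs borrow several ideas. The upper bound keeps the upper and lower value iteration of Liu et al. (2021) and Fei and Xu (2024). It combines the counting of sample-size profiles of Zhang et al. (2024) with the sparse holdout validation of Dwork et al. (2015). Optimism is obtained by moving probability mass, as in Liang and Luo (2022), though in a different metric. We also use subadditivity of the Hellinger distance (Jayram, 2009; Foster et al., 2024).

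The lower bounds use the waiting state of Domingues et al. (2021) and rare events as in Essakine and Vernade (2026). The simulation of Sperner-type circuits by games follows Daskalakis et al. (2009), Chen et al. (2009) and Deligkas et al. (2022). The principle that linear query lower bounds survive noise appears in Chakraborty et al. (2023). We prove the versions of these tools that we need.

## 3 Preliminaries

### 3.1 Notation

The letters $c,C$ denote positive universal constants that may change between occurrences. The relations $\lesssim,\gtrsim$ hide such constants, and $\widetilde O$ also hides logarithms. The squared Hellinger distance is $\mathsf h^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2\le2$. We write
$$\mathcal E_\beta(p,f)=\frac1\beta\log\sum_zp(z)e^{\beta f(z)},\qquad U_\beta(v)=\frac{e^{\beta v}-1}{\beta}.$$
The function $U_\beta$ is increasing for either sign of $\beta$, and $U_\beta(\mathcal E_\beta(p,f))=\mathbb E_pU_\beta(f)$. All expressions at $\beta=0$ are defined by continuity.

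### 3.2 Problem Setup

The game has $M$ agents, horizon $H$, a state space $\mathcal S$ of size $S$, and a fixed initial state $s_1$. Agent $m$ has $A_m$ actions and a known parameter $\beta_m\in\mathbb R$. Put $A=\prod_mA_m$ and $\beta_*=\max_m|\beta_m|$.

At a triple $x=(h,s,a)$ of step, state and joint action, agent $m$ receives a deterministic reward $r_m(x)\in[0,1]$, and the next state has law $P_x$. Rewards and transitions are unknown. In episode $k\in[K]$, the learner selects a Markov joint policy $\pi^k$, the agents follow it, and the learner observes the trajectory and all rewards.

### 3.3 Policy and Value Functions

The value $V^\pi_{h,m}(s)$ is the entropic risk, with parameter $\beta_m$, of the reward that agent $m$ collects from state $s$ at step $h$ onward. It satisfies $V^\pi_{H+1,m}=0$ and
$$Q^\pi_{h,m}(s,a)=r_m(x)+\mathcal E_{\beta_m}(P_x,V^\pi_{h+1,m}),\qquad V^\pi_{h,m}(s)=\mathcal E_{\beta_m}\big(\pi_h(\cdot|s),Q^\pi_{h,m}(s,\cdot)\big).$$

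### 3.4 Equilibrium

For coarse correlated equilibrium (CCE), a deviation of agent $m$ replaces its actions by those of an independent Markov policy. Nash equilibrium (NE) has the same deviations and requires $\pi$ to be a product policy. For correlated equilibrium (CE), a deviation applies a map, depending on $(h,s)$, to the action recommended to $m$. In each case let
$$\mathrm{Gap}_m(\pi)=\max\Big\{0,\ \max_{\pi'}\big(V^{\pi'}_{1,m}-V^\pi_{1,m}\big)(s_1)\Big\},$$
where $\pi'$ ranges over the policies produced by deviations of $m$.

## 4 Regret and Equilibrium Bias

### 4.1 A Sharper Normalization

The risk-balanced regret of Fei and Xu, with negative CCE gaps replaced by zero, is
$$\mathrm{Reg}^\Phi(K)=\sum_{k=1}^K\max_m\frac{\mathrm{Gap}_m(\pi^k)}{\Phi_H(\beta_m)}.$$
We work with a larger quantity.

**Definition 1.** For each of the three equilibrium notions, let
$$\mathrm{Reg}(K)=\sum_{k=1}^K\max_m\frac{\mathrm{Gap}_m(\pi^k)}{\Lambda_H(\beta_m)},\qquad\Lambda_H(\beta)=\frac{\sinh(|\beta|H/2)}{|\beta|H/2}.$$

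From the definitions and the identity $\sinh(v)/v=\int_0^1\cosh(vt)\,dt$,
$$\Phi_H(\beta)=e^{|\beta|H/2}\Lambda_H(\beta),\qquad 1\le\Lambda_H(\beta)\le e^{|\beta|H/2},\qquad\Lambda_H(\beta)\le e^{|\beta|/2}\Lambda_{H-1}(\beta).\tag{1}$$
Our upper bound shows that all agents can be served at the scale $\Lambda_H(\beta_m)$ simultaneously. Normalizing by $\Phi_H$ therefore overcorrects the equilibrium bias, since it tolerates exponentially larger gaps than necessary for highly risk-sensitive agents.

### 4.2 Lower Bounds

The first bound uses a single-agent construction. It shows that the normalization cannot be reduced substantially for any agent.

**Theorem 1.** Let $H\ge3$, $S\ge4$, $A_m\ge2$ and $K\ge HSA_me^{|\beta_m|(H-1)}$. For each equilibrium notion and every algorithm, there is a game in which
$$\mathbb E\sum_k\mathrm{Gap}_m(\pi^k)\ge c\,\Lambda_{H-1}(\beta_m)\sqrt{H^3SA_mK}.$$

The second uses the interaction between agents to replace $A_m$ by $A$.

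**Theorem 2.** There is $\Gamma=\Gamma(A)=O(\log^4(2A))$ with the following property. Let $H\ge3$, $S\ge4$, $A\ge2$ and $K\ge CH^3SA^{11}e^{5\beta_*H}$. Let $m$ be any agent with $A_m\ge\min\{\Gamma,\max_lA_l\}$. For every algorithm that plays product policies, there is a game in which either
$$\mathbb E\sum_k\mathrm{Gap}_m(\pi^k)\ge c\,\Gamma^{-2M}\Lambda_{H-1}(\beta_m)\sqrt{H^3SAK},\tag{2}$$
or some other agent $l$ has $\mathbb E\sum_k\mathrm{Gap}_l(\pi^k)\ge cA^{-5}e^{-2\beta_*H}K$. In both cases the Nash regret satisfies
$$\mathbb E\,\mathrm{Reg}(K)\ge c\,\Gamma^{-2M}e^{-|\beta_m|/2}\sqrt{H^3SAK}.\tag{3}$$

Both theorems are proved in Appendix A. We have not optimized the threshold on $K$ in Theorem 2.

## 5 Algorithm

Our algorithm performs optimistic value iteration and uses held-out episodes to choose its confidence widths.

We first describe the optimistic update. Given $f:\mathcal S\to\mathbb R$, list the states in decreasing order of $f$, breaking ties by a fixed rule. Let $F^f_p(j)$ be the mass that a distribution $p$ gives to the first $j$ states. With $\theta(u)=\arcsin\sqrt u$, define the pseudometric
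$$D_f(p,q)=\max_{j\in[S]}\big|\theta(F^f_p(j))-\theta(F^f_q(j))\big|.$$
For $\rho>0$, let $\mathsf T_{f,\rho}p$ be the distribution $q$ determined by
$$\theta(F^f_q(j))=\min\{\pi/2,\ \theta(F^f_p(j))+\rho\},\qquad j\in[S].$$
Thus $\mathsf T_{f,\rho}$ moves mass toward states where $f$ is large.

**Algorithm 1 (validated value iteration).** Given $K$ and $\delta\in(0,1]$, put
$$\iota=\log(16MHSAK/\delta),\qquad\lambda_0=4\iota^2,\qquad T=\lceil K/2\rceil.$$
Initialize $\lambda(x)=\lambda_0$ for every triple $x$. In each round $t=1,\dots,T$:

1. Let $N(x)$ be the number of earlier training episodes that visited $x$. Set $n(x)=0$ if $N(x)<10\iota$. Otherwise let $n(x)$ be the largest power of two not exceeding $N(x)/8$.

2. If $n(x)>0$, let $\widehat P_x$ and $\widehat P'_x$ be the empirical laws of the first $n(x)$ successors of $x$ seen in training and validation episodes, respectively. If there are too few validation samples, pad them with $s_1$.

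3. Set $\overline V_{H+1,m}=\underline V_{H+1,m}=0$. For $h=H,\dots,1$, let $\mathcal F_h=\{\overline V_{h+1,m},-\underline V_{h+1,m}:m\in[M]\}$ and do the following.

   a. For each $x=(h,s,a)$ with $n(x)>0$, keep doubling $\lambda(x)$ while
   $$\max_{f\in\mathcal F_h}D_f(\widehat P_x,\widehat P'_x)>\sqrt{\lambda(x)/n(x)}.$$
   Then put $\rho(x)=\sqrt{\lambda(x)/n(x)}$ and, for each $m$,
   $$\overline Q_{h,m}(s,a)=r_m(x)+\mathcal E_{\beta_m}\big(\mathsf T_{\overline V_{h+1,m},\,2\rho(x)}\widehat P_x,\ \overline V_{h+1,m}\big),$$
   $$\underline Q_{h,m}(s,a)=r_m(x)+\mathcal E_{\beta_m}\big(\mathsf T_{-\underline V_{h+1,m},\,2\rho(x)}\widehat P_x,\ \underline V_{h+1,m}\big).$$

   b. Where $n(x)=0$, put $\overline Q_{h,m}(s,a)=H-h+1$ and $\underline Q_{h,m}(s,a)=0$.

   c. At each $s$, use a fixed deterministic rule to select an NE, CE or CCE $\pi_h(\cdot|s)$ of the one-step game with payoffs $U_{\beta_m}(\overline Q_{h,m}(s,\cdot))$. Put $\overline V_{h,m}(s)=\mathcal E_{\beta_m}(\pi_h(\cdot|s),\overline Q_{h,m}(s,\cdot))$, and define $\underline V_{h,m}$ from $\underline Q_{h,m}$ in the same way.

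4. Play $\pi$ for one training episode and one validation episode. If $K$ is odd, omit the last validation episode.

Output the policy $\widehat\pi$ of a round minimizing $\max_m(\overline V_{1,m}-\underline V_{1,m})(s_1)/\Lambda_H(\beta_m)$.

The multipliers $\lambda(x)$ are never reset, and validation samples affect the policy only through them. The one-step problems are linear programs for CE and CCE. For NE we assume an equilibrium oracle, as Fei and Xu do.

## 6 Main Results

**Theorem 3.** Run Algorithm 1 for NE, CE or CCE, with any risk parameters and any $K\ge1$. With probability at least $1-\delta$, there are $\eta_1,\dots,\eta_K\ge0$ with $\sum_k\eta_k^2\le CHSA\iota^4$ such that, for all $k$ and $m$,
$$\mathrm{Gap}_m(\pi^k)\le\frac4{|\beta_m|}\log\Big(1+2\eta_k\sinh\frac{|\beta_m|H}2\Big)\le4H\Lambda_H(\beta_m)\,\eta_k.\tag{4}$$
On the same event,
$$\mathrm{Reg}(K)\le C\iota^2\sqrt{H^3SAK},\qquad\mathrm{Reg}^\Phi(K)\le C\iota^2e^{-\min_m|\beta_m|H/2}\sqrt{H^3SAK},$$
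and $\mathrm{Gap}_m(\widehat\pi)\le C\iota^2\Lambda_H(\beta_m)\sqrt{H^3SA/K}$ for every $m$.

Appendix B contains the proof.

**Comparison with the lower bounds.** Taking $\delta=1/K$ gives the same regret rate in expectation. For fixed $M$ and $\beta_*=O(1)$, the minimax Nash regret in the range of Theorem 2 is therefore
$$\widetilde\Theta\Big(\sqrt{H^3S\,A_1\cdots A_M\,K}\Big).$$
Here $\beta_*H$ may be arbitrarily large. For CE and CCE, Theorem 1 matches the dependence on $H$, $S$, $K$ and bounded risk parameters. It matches the dependence on $A$ when $\max_mA_m\gtrsim A$. We do not claim optimality in $A$ for these two notions otherwise.

**Comparison with existing results.** The table lists bounds on $\sum_k\mathrm{Gap}_m(\pi^k)$, without logarithms.

| Source | Setting | Bound |
|---|---|---|
| Liu et al. (2021) | general-sum, risk-neutral | $\sqrt{H^4S^2AK}$ |
| Hu and Leung (2023) | one agent, worst case | $\Phi_H(\beta)\sqrt{H^4SAK}$ |
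| Fei and Xu (2024) | general-sum | $\Phi_H(\beta_m)\sqrt{H^4S^2AK}$ |
| Theorem 3 | general-sum | $e^{-\lvert\beta_m\rvert H/2}\Phi_H(\beta_m)\sqrt{H^3SAK}$ |

For $M=1$, the guarantee on $\widehat\pi$ has the worst-case rate of Essakine and Vernade (2026), with no restriction to small errors.

**Technical highlights.** In a single-agent problem, optimism needs concentration only for the fixed optimal value function. In a general-sum game, best-response values depend on the learned policies of the other agents. Concentration that is uniform over all value functions handles this dependence at a cost of $\sqrt S$.

Counting sample-size profiles shows that the overfitting is only polylogarithmic on average over the triples. An average bound does not give optimism, because a deviating agent may visit the exceptional triples. The holdout detects those triples and widens their confidence sets. It remains valid under reuse because each multiplier changes only logarithmically many times. Finally, we measure error between laws of whole trajectories. This gives one radius $\eta_k$ for all agents, and $\beta_m$ enters only in the last step.

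## 7 Conclusion

We have improved the regret bound for risk-sensitive general-sum Markov games by the factor $\sqrt{HS}\,e^{|\beta_m|H/2}$ for each agent $m$. For Nash equilibria, the new rate is nearly minimax optimal when $M$ is fixed, the risk parameters are bounded and $K$ is large. Our results leave open whether the factors $\Gamma^{2M}$ and $e^{|\beta_m|/2}$ between the bounds can be removed, and whether Theorem 2 holds for smaller $K$.

## Appendix A Proofs of Theorems 1 and 2

Symbols introduced in this appendix are local to it.

### A.1 Embedding One-Step Games

Fix agent $m$, and put $b=|\beta_m|$, $\kappa=e^{b(H-1)}$ and $p=1/\kappa$. The states are a waiting state $s_1$, two absorbing states $\top$ and $\bot$, and $S-3$ further states. A *site* is a pair $e=(h,s)$, where $s$ is one of the further states and $2\le h\le1+\lfloor(H-1)/2\rfloor$. The number $B$ of sites satisfies $HS/16\le B\le HS$.

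At step 1 the game moves to $\bot$ with probability $1-p$. Otherwise it waits in $s_1$ until it enters a site. These transitions ignore the actions, and are chosen so that each site is entered with probability $p/B$.

From site $e$, under joint action $a$, the game moves to the winning state with probability $q_e(a)$ and to the other absorbing state otherwise. The winning state is $\top$ if $\beta_m\ge0$, and $\bot$ if $\beta_m<0$. Agent $m$ receives $\mathbb 1\{h\ge2,\ s\ne\bot\}$ if $\beta_m\ge0$, and one minus this indicator if $\beta_m<0$.

An agent $l\ne m$ is rewarded only at sites. Given a known function $w_l(a)\in[-1,1]$, its reward $r\in[0,1]$ there is defined by $U_{\beta_l}(r)=U_{\beta_l}(1)(1+w_l(a))/2$.

Each site thus carries a one-step game with payoff $q_e$ for $m$ and $w_l$ for $l\neq m$. Let $\chi_{e,l}(\pi)$ be the largest gain of agent $l$ in this game from switching to a fixed action. Let $\bar\chi_l(\pi)$ be its average over sites. These gains are nonnegative in both constructions below.

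**Lemma 1.** We have
$$\mathrm{Gap}_m(\pi)\ge\tfrac14(H-1)\Lambda_{H-1}(\beta_m)\sqrt p\,\bar\chi_m(\pi),\qquad\mathrm{Gap}_l(\pi)\ge\tfrac12pe^{-2|\beta_l|}\bar\chi_l(\pi)\quad(l\ne m).$$

*Proof.* Let $Y$ count the steps $h\ge2$ with $s_h\ne\bot$, and let $Z=\mathbb Ee^{bY}$. Under every policy, $1\le Z\le1+p\kappa=2$. The value of agent $m$ is $b^{-1}\log Z$ if $\beta_m>0$, and $H-b^{-1}\log Z$ if $\beta_m<0$.

After a site, $e^{bY}=\kappa$ if the game moves to $\top$, and $e^{bY}\le\sqrt\kappa$ if it moves to $\bot$. Switching to a best action at every site therefore changes $Z$ in the favorable direction by at least $p(\kappa-\sqrt\kappa)\bar\chi_m$. The value increases by at least $\sqrt p(\sqrt\kappa-1)\bar\chi_m/(2b)$. The first claim follows from $e^v-1\ge\sinh v$, and by continuity when $b=0$.

For $l\ne m$, switching to best actions increases the expected utility by $pU_{\beta_l}(1)\bar\chi_l/2$. Now use $e^{-|\beta_l|}\le U'_{\beta_l}\le e^{|\beta_l|}$ on $[0,1]$. ∎

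**Proof of Theorem 1.** Take $w_l=0$ and $q_e(a)=\frac12+\epsilon\mathbb 1\{a_m=j_e\}$. Here the $j_e$ are independent uniform actions of agent $m$, and $\epsilon=\sqrt{BA_m/(32Kp)}\le1/4$.

Fix $e$ and the parameters of the other sites. Let $\mathbb P_j$ be the law of the interaction when $j_e=j$, and let $\mathbb P_0$ be its law when $q_e\equiv\frac12$. If $N_j$ counts the plays of $j$ at $e$, then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\epsilon^2\,\mathbb E_0N_j,\qquad\sum_j\mathbb E_0N_j=Kp/B.$$
By the inequalities of Pinsker and Jensen, for every $k$,
$$\frac1{A_m}\sum_j\mathbb E_j\,\pi^k(a_m=j\mid e)\le\frac1{A_m}+\sqrt{\frac{2\epsilon^2Kp}{BA_m}}\le\frac34.$$
Hence $\mathbb E\sum_k\bar\chi_m(\pi^k)\ge K\epsilon/4$ for some choice of $(j_e)$. Lemma 1 completes the proof. ∎

### A.2 A Noisy Search Problem

Let $n=2^d$ with $d\ge8$. For a permutation $\sigma$ of $\{0,\dots,n-1\}$, put $u^*=\sigma^{-1}(n-1)$. The *table* of $\sigma$ consists of the binary digits of all $\sigma(u)$ and of all $\sigma^{-1}(v)$ with $v\le n-2$. A *noisy reading* of a table bit returns its value with probability $(1+\epsilon)/2$ and the opposite value otherwise, independently of other readings.

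**Lemma 2.** Let $\sigma$ be uniform and $0<\epsilon\le1/2$. Suppose an adaptive procedure takes at most $10^{-7}n/(d\epsilon)^2$ noisy readings in expectation and outputs at most two candidates. Then $u^*$ is among them with probability at most $1/2$.

*Proof.* We simulate the procedure by exact queries for $\sigma(u)$ and for $\sigma^{-1}(v)$, $v\le n-2$. Put $t=\lfloor(200d\epsilon)^{-2}\rfloor$, and let $\mathsf P_0,\mathsf P_1$ be the laws of $t$ readings of a bit with value $0$ or $1$. Their divergence is at most $4t\epsilon^2$, so their total variation distance $\delta_0$ is at most $\sqrt{2t}\,\epsilon\le1/(120d)$. We can write $\mathsf P_j=(1-\delta_0)\mathsf R+\delta_0\mathsf R_j$ for probability laws $\mathsf R,\mathsf R_0,\mathsf R_1$.

For each bit independently, with probability $1-\delta_0$ draw its first $t$ readings from $\mathsf R$. Otherwise query its value $j$ and draw them from $\mathsf R_j$. Also query any bit that is read more than $t$ times. At the end, query $\sigma$ at the candidates. This simulates the procedure exactly, and the expected number of queries is at most
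$$2nd\,\delta_0+\frac{10^{-7}n}{(d\epsilon)^2(t+1)}+2\le\frac n{60}+\frac n{250}+2\le\frac n{20}.$$
There are thus more than $n/5$ queries with probability at most $1/4$.

Each query reveals one pair $(u,\sigma(u))$. Suppose $j$ pairs are known and none is $(u^*,n-1)$. An inverse query cannot reveal that pair, and a forward query does so with probability at most $1/(n-j)$. The first $\lfloor n/5\rfloor$ queries therefore reveal it with probability at most $1/4$. A correct candidate always reveals it, which proves the lemma. ∎

### A.3 A Circuit That Locates $u^*$

Put $N=32n$ and $\upsilon=1/(100N)$. We use circuits, possibly cyclic, with gates $g\in[G]$ of two kinds.

- A *threshold gate* has an affine function $L_g:\mathbb R^G\to\mathbb R$. The absolute values of its coefficients, including the constant, sum to at most $3N$.
- A *lookup gate* has $d$ address gates. At address $u$ it returns a designated digit of $\sigma(u)$ or of $\sigma^{-1}(u)$. A lookup of $\sigma^{-1}(n-1)$ returns $0$.

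Call $z\in[0,1]^G$ *consistent* if some gates can be declared *settled*, each at a bit within $\upsilon$ of $z_g$, so that the following hold.

(a) A threshold gate with $|L_g(z)|\ge1/20$ is settled at $\mathbb 1\{L_g(z)>0\}$.

(b) A lookup gate whose address gates are all settled is settled at the bit returned at that address.

**Lemma 3.** There is a circuit with $O(d^2)$ gates, whose description does not depend on $\sigma$, such that every consistent $z$ satisfies $|nz_1-u^*-\frac12|<1$.

*Proof.* **Labels.** Let $\tau(v)=\min\{1,\max\{0,v\}\}$. On $[0,1]^2$ define
$$\varphi(x_1,x_2)=\frac18+\frac{x_1-x_2}4+\Big(n-\frac12\Big)x_1x_2-\sum_{u=0}^{n-1}\tau(nx_1-u)\,\tau\big((n-1)x_2-\sigma(u)\big).$$
Along either coordinate, only one summand varies at a time. Hence $\varphi$ is $2n$-Lipschitz in each coordinate. Its boundary values are
$$\varphi(0,x_2)=\tfrac18-\tfrac{x_2}4,\qquad\varphi(1,x_2)=\tfrac38+\tfrac{x_2}4,$$
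$$\varphi(x_1,0)=\tfrac18+\tfrac{x_1}4,\qquad\varphi(x_1,1)=-\tfrac18-\tfrac{x_1}4+\tau(nx_1-u^*).$$
Define two labels,
$$\ell_1=\mathbb 1\{\varphi\in[-\tfrac14,\tfrac14)+\mathbb Z\},\qquad\ell_2=\mathbb 1\{\varphi\in[0,\tfrac12)+\mathbb Z\}\,\mathbb 1\{x_2<1\}.$$
For $\nu=1,2$, we have $\ell_\nu=1$ where $x_\nu=0$, and $\ell_\nu=0$ where $x_\nu=1$. The factor $\mathbb 1\{x_2<1\}$ changes $\ell_2$ only at points with $u^*<nx_1<u^*+1$.

Consider the grid of points $(I_1,I_2)/(N-1)$ with integers $0\le I_\nu<N$. Only two summands of $\varphi$ can be nonintegers, namely those with
$$u=\min\{\lfloor nx_1\rfloor,n-1\}\quad\text{or}\quad\sigma(u)=\min\{\lfloor(n-1)x_2\rfloor,n-2\}.$$
The labels of a grid point can therefore be computed from $2d$ lookups and a constant number of arithmetic operations on $O(d)$-bit integers. This takes $O(d^2)$ NAND gates. Each is a threshold gate with an affine function of the form $\frac32-z_{g'}-z_{g''}$.

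**The circuit.** For $j\in[5]$ and $\nu\in\{1,2\}$, put $X_{j,\nu}=(N-1)z_\nu+j/6$. Extract the binary digits of $\lfloor X_{j,\nu}\rfloor$ from the most significant one downward. The gate $g(r)$ for digit $r$ has the affine function
$$X_{j,\nu}-2^r-\sum_{r'>r}2^{r'}z_{g(r')}.$$
For each $j$, feed these digits into a separate acyclic circuit computing the labels of
$$x^j=(\lfloor X_{j,1}\rfloor,\lfloor X_{j,2}\rfloor)/(N-1).$$
Finally, gates $\nu=1,2$ are threshold gates. The function $L_\nu$ is the sum of the five output values for $\ell_\nu$, minus $5/2$.

**Consistent vectors.** Call $j$ *good* if both $X_{j,1}$ and $X_{j,2}$ are at distance at least $1/12$ from $\mathbb Z$. Each coordinate excludes at most one $j$, so at least three indices are good. Since $1/12-N\upsilon>1/20$, induction shows that the digits for a good $j$ are settled correctly. So are all later gates in its label circuit.

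Suppose $\ell_\nu(x^j)=1$ for every good $j$. Then $L_\nu(z)\ge3(1-\upsilon)-5/2\ge1/20$, so $z_\nu\ge1-\upsilon$. This forces $x^j_\nu=1$ for all $j$, and hence $\ell_\nu(x^j)=0$, a contradiction. If instead all good labels are $0$, then $z_\nu\le\upsilon$ and $x_\nu^j=0$, which is again a contradiction.

Both labels therefore vary over the good points. These points lie in one grid cell, on which $\varphi$ varies by at most $4n/(N-1)<1/4$. The range of $\varphi$ there cannot contain both an odd and an even multiple of $1/4$. So the factor $\mathbb 1\{x_2<1\}$ must change a label, and some $j$ has $u^*<nx_1^j<u^*+1$. Since $n|x_1^j-z_1|\le n/(N-1)\le1/31$, the claim follows. ∎

### A.4 From the Circuit to a Game

Consider $M'\ge2$ players and a split $d=d_1+\dots+d_{M'}$. Player $i$ chooses
$$(g_i,\hat g_i,b_i,\alpha_i)\in[G]\times[G]\times\{0,1\}\times\{0,1\}^{d_i}.$$
These are a gate, a guess of the next player's gate, a bit, and the $i$th block of an address $\alpha=(\alpha_1,\dots,\alpha_{M'})$. Put $Z^i_g=G\,b_i\mathbb 1\{g_i=g\}$. Let $i'=2$ if $i=1$, and $i'=1$ otherwise.

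Define $v_i(a)$ as the sum of the following terms.

- For $i=1$, the term $b_1L_{g_1}(Z^2)$, if $g_1$ is a threshold gate.
- For $i\ge2$, the term $b_i(Z^1_{g_i}-\frac12)$.
- For every $i$, if $g_i$ is a lookup gate, one term $\alpha_{i,r}(Z^{i'}_{g'}-\frac12)$ for each digit $r$ of its block. Here $g'$ is the corresponding address gate of $g_i$.

Then $|v_i|\le4NG$. With $\zeta=1/(32NG^2)$ and cyclic indices, set
$$w_i=\tfrac12\mathbb 1\{\hat g_i=g_{i+1}\}-\tfrac12\mathbb 1\{\hat g_{i-1}=g_i\}+\zeta v_i\in[-1,1].$$
These payoffs do not depend on $\sigma$.

If all players choose the same lookup gate, let $y_\sigma(a)=b_1(2o-1)$, where $o$ is the bit that this gate returns at $\alpha$. Otherwise let $y_\sigma(a)=0$. The game has payoff $w_1+\epsilon y_\sigma$ for player 1, and $w_i$ for $i\ge2$.

**Lemma 4.** Let $\Delta=(10^3NG^2)^{-2}$, $\gamma=(2G)^{-M'}/5$ and $0<\epsilon\le\Delta/3$. Suppose that under a product distribution $\mu$, player 1 can gain at most $\gamma\epsilon$ by deviating, and every other player at most $\Delta$. Then the vector $z_g=\mu(b_2=1\mid g_2=g)$ is well defined and consistent.

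*Proof.* With payoffs $(w_i)$, no player can gain more than $\Delta$. Put $\omega=\sqrt\Delta$.

**Gates are nearly uniform.** Fix $i$, and call $g$ *light* if $\mu(g_i=g)<\max_{g'}\mu(g_i=g')-\omega$. Player $i-1$ gains at least $\omega/2$ by replacing a light guess with a best guess. So its guess is light with probability at most $2\omega$.

Its most frequent guess $g^+$ has probability at least $1/G>2\omega$. Hence $g^+$ is not light, and $\mu(g_i=g^+)\ge1/(2G)$. If a light gate existed, player $i$ could substitute it for $g^+$. Since $\zeta|v_i|\le1/(8G)$, the gain would be at least
$$\frac1{2G}\Big[\frac12\Big(\frac1G-2\omega\Big)-\frac1{4G}\Big]>\Delta.$$
So no gate is light, and $|\mu(g_i=g)-1/G|\le\omega$ for all $i,g$. Writing $z^i_g=\mu(b_i=1\mid g_i=g)$, we obtain $|\mathbb EZ^i_g-z^i_g|\le G\omega$.

**Clear incentives are followed.** Given $g_i=g$, the expectation of $v_i$ over the other players is linear in $b_i$ and the digits of $\alpha_i$. Suppose one of these bits has a coefficient of absolute value at least $1/40$. Then it takes the worse value with conditional probability at most
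$$2G\cdot\frac{40\Delta}{\zeta}\le\upsilon.\tag{5}$$

Declare $g$ settled at a bit if $z^1_g$ is within $1/4$ of that bit. By (5) for player 2, the value $z_g=z_g^2$ is then within $\upsilon$ of the same bit. Moreover,
$$|L_g(\mathbb EZ^2)-L_g(z)|\le3NG\omega\le1/40,$$
so (5) for player 1 gives property (a).

**Lookups.** Let $g$ be a lookup gate with settled address gates, and let $o$ be the bit it should return. The event $E=\{g_1=\dots=g_{M'}=g\}$ has probability at least $(2G)^{-M'}$. By (5) and the independence of the players, $\alpha$ differs from the settled address with probability at most $d\upsilon\le1/100$ given $E$.

Let player 1 set $b_1=o$ whenever $g_1=g$. This leaves $w_1$ unchanged and gains at least
$$\epsilon\,\mu(E)\big(|z^1_g-o|-\tfrac2{100}\big).$$
The gain is at most $\gamma\epsilon$, so $|z_g^1-o|\le\frac15+\frac1{50}<\frac14$. This is property (b). ∎

### A.5 Proof of Theorem 2

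Choose $G=\lceil C\log^2(2A)\rceil$ large enough that Lemma 3 needs at most $G$ gates for every $8\le d\le\log_2A$. Pad the circuit with unused gates, and set $\Gamma=32G^2$.

If every agent other than $m$ has fewer than $\Gamma$ actions, then $A_m\ge A/\Gamma^M$, and Theorem 1 gives (2).

Otherwise, call an agent *active* if it has at least $\Gamma$ actions. There are $M'\ge2$ active agents, including $m$, which takes the role of player 1. For an active agent $i$, let $d_i=\lfloor\log_2(A_i/(2G^2))\rfloor\ge4$, and let surplus actions duplicate existing ones. Inactive agents have constant payoffs and no influence. Then $d\ge8$ and
$$A/\Gamma^M\le n\le A,\qquad\Delta\ge10^{-6}A^{-4}.$$

In the construction of Section A.1, give each site an independent uniform permutation $\sigma_e$, and take
$$q_e=\frac12+\frac{w_1+\epsilon y_{\sigma_e}}4,\qquad\epsilon^2=\frac{10^{-7}nB}{d^2Kp}.$$
The other active agents have the payoffs $w_i$. The assumption on $K$ gives $\epsilon\le\Delta/3$.

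A transition from $e$ is an equal mixture of two coins, with means $(1+w_1(a))/2$ and $(1+\epsilon y_{\sigma_e}(a))/2$. It can thus be simulated with at most one noisy reading of the table of $\sigma_e$. No other part of the environment depends on $\sigma_e$, and the expected number of visits to $e$ is $Kp/B=10^{-7}n/(d\epsilon)^2$.

Fix $e$ and $k$. From the distribution that $\pi^k$ plays at $e$, compute $z_1$, taking $z_1=0$ if it is undefined. Output the at most two integers $u\in\{0,\dots,n-1\}$ with $|nz_1-u-\frac12|<1$. By Lemma 2, this list misses $\sigma_e^{-1}(n-1)$ with probability at least $1/2$. By Lemmas 3 and 4, a miss implies $4\chi_{e,m}>\gamma\epsilon$ or $\chi_{e,l}>\Delta$ for some $l\ne m$. Therefore
$$\mathbb E\Big[\frac{4\chi_{e,m}(\pi^k)}{\gamma\epsilon}+\frac1\Delta\sum_{l\ne m}\chi_{e,l}(\pi^k)\Big]\ge\frac12.$$
Average over $e$ and sum over $k$. For some fixed choice of permutations,
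$$\mathbb E\sum_k\bar\chi_m(\pi^k)\ge\frac{K\gamma\epsilon}{16}\qquad\text{or}\qquad\mathbb E\sum_k\sum_{l\ne m}\bar\chi_l(\pi^k)\ge\frac{K\Delta}4.$$

In the first case, Lemma 1 gives
$$\mathbb E\sum_k\mathrm{Gap}_m(\pi^k)\gtrsim\frac\gamma d\,H\Lambda_{H-1}(\beta_m)\sqrt{nBK}.$$
This implies (2), because $\gamma\gtrsim\Gamma^{-M/2}$ and $d\le\Gamma$. In the second case, Lemma 1 and $M'\le A$ give an agent $l$ with expected total gap at least $cA^{-5}e^{-2\beta_*H}K$.

Finally, (2) implies (3) by (1). The other alternative gives $\mathbb E\,\mathrm{Reg}(K)\ge cA^{-5}e^{-5\beta_*H/2}K$, which implies (3) by the assumption on $K$. ∎

## Appendix B Proof of Theorem 3

The argument treats the three equilibrium notions together. A superscript $t$ denotes a quantity in round $t$, after any doublings, and $\pi^{(t)}$ is the policy of that round. Write $X=HSA$, and note that $\iota\ge2$.

### B.1 Some Useful Lemmas

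We begin with the properties of $D_f$ and $\mathsf T_{f,\rho}$.

**Lemma 5.** Fix $f:\mathcal S\to\mathbb R$ and a distribution $p$.

(i) If $\hat p$ is the empirical law of $n$ independent samples from $p$, then $\mathbb P(nD_f(\hat p,p)^2>u)\le2Se^{-u}$.

(ii) If $D_f(q,p)\le\rho$, then for every nondecreasing $\phi$,
$$\mathbb E_p\,\phi(f)\le\mathbb E_{\mathsf T_{f,\rho}q}\,\phi(f)\le\mathbb E_{\mathsf T_{f,2\rho}p}\,\phi(f).$$

(iii) $\mathsf h^2(p,\mathsf T_{f,\rho}p)\le\rho^2\big(6+4\max\{0,\log(1/\rho)\}\big)$.

*Proof.* (i) For Bernoulli means $v$ and $v'$, Jensen's inequality gives
$$\mathrm{KL}(v'\|v)\ge-2\log\Big(\sqrt{vv'}+\sqrt{(1-v)(1-v')}\Big)=-2\log\cos\big(\theta(v)-\theta(v')\big)\ge\big(\theta(v)-\theta(v')\big)^2.$$
Apply the Chernoff bound to both tails of each $F^f_{\hat p}(j)$.

(ii) The definitions give $F^f_p\le F^f_{\mathsf T_{f,\rho}q}\le F^f_{\mathsf T_{f,2\rho}p}$. Sum by parts.

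(iii) The claim is trivial for $\rho>\pi/4$, so let $\rho\le\pi/4$. Let $\Theta$ have density $w(v)=\sin(2v)\mathbb 1\{0\le v\le\pi/2\}$, which is 2-Lipschitz on $\mathbb R$. Its distribution function on $[0,\pi/2]$ is $\sin^2v$.

Map $v\le\pi/2$ to the $j$th state, where $j$ is the least index with $v\le\theta(F^f_p(j))$. This map sends the law of $\Theta$ to $p$, and the law of $\Theta-\rho$ to $\mathsf T_{f,\rho}p$. By data processing,
$$\mathsf h^2(p,\mathsf T_{f,\rho}p)\le\int_{-\rho}^{\pi/2}\big(\sqrt{w(v+\rho)}-\sqrt{w(v)}\big)^2dv.$$
The integrand is at most $\min\{2\rho,4\rho^2/w(v)\}$. The interval $[\rho,\pi/2-\rho]$ contributes at most $4\rho^2\log\cot\rho\le4\rho^2\log(1/\rho)$. The remainder has length $3\rho$ and contributes at most $6\rho^2$. ∎

The next lemma is the known subadditivity of the Hellinger distance, with a short proof for completeness.

**Lemma 6.** Let $\mathbb P$ and $\mathbb Q$ be the trajectory laws of one policy, from the same initial state, under kernels $P$ and $\widetilde P$. With $x_h=(h,s_h,a_h)$,
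$$\mathsf h^2(\mathbb P,\mathbb Q)\le10\,\mathbb E_{\mathbb P}\sum_{h=1}^H\mathsf h^2(P_{x_h},\widetilde P_{x_h}).$$

*Proof.* All expectations are under $\mathbb P$. Let $L_0=1$ and $L_h=\prod_{i\le h}\big(\widetilde P_{x_i}(s_{i+1})/P_{x_i}(s_{i+1})\big)^{1/2}$. Let $\tau$ be the first $h$ with $L_h>2$, or $H$ if there is none. Telescoping gives
$$1-\mathbb EL_\tau=\tfrac12\,\mathbb E\sum_{h\le\tau}L_{h-1}\mathsf h^2(P_{x_h},\widetilde P_{x_h})\le\mathbb E\sum_h\mathsf h^2(P_{x_h},\widetilde P_{x_h}).$$
Since $L_h^2$ is a supermartingale, $\mathbb E(L_\tau-1)^2\le2(1-\mathbb EL_\tau)$.

We also have $L_H\ge L_\tau-2(L_\tau-1)^2$. Indeed, the right side is negative if $L_\tau>2$, and otherwise $\tau=H$. Hence
$$\mathsf h^2(\mathbb P,\mathbb Q)=2(1-\mathbb EL_H)\le10(1-\mathbb EL_\tau).\qquad∎$$

The following estimate is where the risk parameter enters.

**Lemma 7.** If $R$ takes values in $[0,H]$ and $\mathsf h(\mathbb P,\mathbb Q)\le\eta$, then
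$$|\mathcal E_\beta(\mathbb P,R)-\mathcal E_\beta(\mathbb Q,R)|\le\frac2{|\beta|}\log\Big(1+2\eta\sinh\frac{|\beta|H}2\Big).$$

*Proof.* By continuity, assume $\beta\ne0$. Let $\kappa=e^{|\beta|H}$ and $Z=e^{\beta R}/\min\{1,e^{\beta H}\}\in[1,\kappa]$. The triangle inequality in $\ell_2$ gives
$$\Big|\sqrt{\mathbb E_{\mathbb P}(Z-1)}-\sqrt{\mathbb E_{\mathbb Q}(Z-1)}\Big|\le\eta\sqrt{\kappa-1}.$$
The map $v\mapsto\sqrt{1+v^2}$ is $\sqrt{(\kappa-1)/\kappa}$-Lipschitz on $[0,\sqrt{\kappa-1}]$. Therefore
$$\big|\sqrt{\mathbb E_{\mathbb P}Z}-\sqrt{\mathbb E_{\mathbb Q}Z}\big|\le\eta\,\frac{\kappa-1}{\sqrt\kappa}=2\eta\sinh\frac{|\beta|H}2.$$
Both square roots are at least one, so their ratio is at most one plus this bound. Take logarithms. ∎

### B.2 Controlling the Confidence Widths

Let $d^t(x)$ be the probability that $\pi^{(t)}$ visits $x$, and put $W^t(x)=\sum_{j<t}d^j(x)$.

**Lemma 8.** With probability at least $1-\delta$, the following hold.

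(i) For all $t$ and $x$, we have $1+W^t(x)\le37n^t(x)$ if $n^t(x)>0$, and $1+W^t(x)\le23\iota$ otherwise.

(ii) For all $t$, all $x=(h,s,a)$ with $n^t(x)>0$, and all $f\in\mathcal F^t_h$, we have $D_f(\widehat P^t_x,P_x)\le2\rho^t(x)$.

(iii) $\sum_x\lambda^T(x)\le56X\iota^2$.

*Proof.* **Step 1: visit counts.** Let $N'^t(x)$ count the validation visits to $x$ before round $t$. Suppressing $x$, the three processes
$$e^{N^t-(e-1)W^t},\qquad e^{(1-1/e)W^t-N^t},\qquad e^{(1-1/e)W^t-N'^t}$$
are supermartingales for the observed history. By Ville's inequality, outside an event of probability at most $3Xe^{-\iota}\le\delta/4$,
$$N^t\le2W^t+\iota,\qquad\min\{N^t,N'^t\}\ge W^t/2-\iota\tag{6}$$
for all $t$ and $x$. Then $1+W^t\le2N^t+3\iota$. Since $n^t\ge N^t/16$ when $N^t\ge10\iota$, this gives (i).

When $N^t\ge10\iota$, (6) also gives $N'^t\ge(N^t-\iota)/4-\iota\ge N^t/8$. So the algorithm never pads its validation samples on this event.

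**Step 2: an ideal run.** Realize the interaction with independent infinite rows $Y(x)$ and $Y'(x)$ of samples from $P_x$, together with independent randomness for the actions of each episode. The $j$th training visit to $x$ uses $Y_j(x)$ as its successor. The $j$th validation visit uses $Y'_j(x)$.

On the same probability space, define an *ideal run*. It plays only the training episodes, and reads the first $n^t(x)$ entries of $Y'(x)$ directly. On the event (6), induction on $t$ shows that the actual and ideal runs have the same estimates, multipliers, policies and training trajectories. It suffices to prove (ii) and (iii) for the ideal run. Steps 3 and 4 do so without conditioning on (6).

Let $J=\lceil\log_2(8K)\rceil\le2\iota$. Since $D_f\le\pi/2$, a multiplier is doubled only when it is below $3K$. For each $x$, both $(n^t(x))_t$ and $(\lambda^t(x))_t$ are thus nondecreasing sequences in fixed sets of $J+1$ values. Each sequence has at most
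$$(T+1)^J\le e^{2\iota^2}\tag{7}$$
possibilities.

**Step 3: the holdout is accurate at every triple.** Fix $x=(h,s,a)$ and a possible sequence $(\lambda^t(x))_t$. Modify the ideal run so that it uses this sequence at $x$ instead of testing there. It performs all other tests as usual.

The modified run never reads $Y'(x)$. Its sample sizes and value functions are therefore independent of $Y'(x)$, and Lemma 5(i) applies conditionally on them. The ideal run coincides with the modified run for its own realized sequence. Take a union bound over $x$, the sequence, $t$ and $f\in\mathcal F_h^t$. This gives
$$n^t(x)\,D_f(\widehat P'^{\,t}_x,P_x)^2\le\lambda_0\tag{8}$$
whenever $n^t(x)>0$, except with probability at most
$$X\cdot e^{2\iota^2}\cdot T\cdot2M\cdot2Se^{-4\iota^2}\le\delta/4.$$
The stopping condition in step 3a of the algorithm, (8) and the triangle inequality prove (ii).

**Step 4: the training data are accurate on average.** Call $\Sigma=(n^t(x),\lambda^t(x))_{t,x}$ a *schedule*. By (7), there are at most $e^{4X\iota^2}$ schedules.

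For a fixed schedule, perform the backward pass of every round with the prescribed sample sizes and multipliers, the true rewards and the rows $Y$, omitting all tests. The resulting functions in $\mathcal F_h^t$ depend only on rows at steps after $h$. For $x$ at step $h$, define
$$\xi_\Sigma(x)=\max_{t:\,n^t(x)>0}\ \max_{f\in\mathcal F_h^t}n^t(x)D_f(\widehat P_x^t,P_x)^2,$$
with an empty maximum equal to zero.

Conditionally on the rows at later steps, the variables $\xi_\Sigma(x)$ at step $h$ are independent. By Lemma 5(i), each exceeds $u$ with conditional probability at most $4MSTe^{-u}$. Integrating this tail bounds the conditional mean of $e^{\xi_\Sigma(x)/2}$ by $1+4MST\le e^\iota$. Integrating out the rows in the order $h=1,\dots,H$ gives
$$\mathbb E\exp\Big(\tfrac12\sum_x\xi_\Sigma(x)\Big)\le e^{X\iota}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/4$, every schedule satisfies
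$$\sum_x\xi_\Sigma(x)\le2X\iota+8X\iota^2+2\log(4/\delta)\le10X\iota^2.\tag{9}$$

Now let $\Sigma$ be the realized schedule, for which these backward passes are those of the ideal run. By (8), a multiplier at $x$ with current value $\lambda$ is doubled only if $\sqrt\lambda<\sqrt{\xi_\Sigma(x)}+\sqrt{\lambda_0}$. Hence $\lambda^T(x)\le4\xi_\Sigma(x)+4\lambda_0$. Summing over $x$ and using (9) proves (iii). ∎

### B.3 Putting All Together

Work on the event of Lemma 8. Fix a round $t$ and an agent $m$, and omit $t$ where this causes no confusion.

**The upper and lower values bound the gap.** Let $\pi'$ be any deviation of $m$ from $\pi=\pi^{(t)}$. We show by backward induction that
$$V^{\pi'}_{h,m}\le\overline V_{h,m},\qquad\underline V_{h,m}\le V^\pi_{h,m}.\tag{10}$$
This is trivial at step $H+1$, so suppose it holds at step $h+1$. Where $n(x)>0$, Lemmas 8(ii) and 5(ii) give $Q^{\pi'}_{h,m}\le\overline Q_{h,m}$ and $\underline Q_{h,m}\le Q^\pi_{h,m}$. Where $n(x)=0$, these inequalities hold by definition. The second inequality in (10) follows by monotonicity.

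For the first, $\pi'_h(\cdot|s)$ arises from $\pi_h(\cdot|s)$ by a one-step deviation of the chosen type. Such a deviation is unprofitable in the game solved in step 3c. Since $U_{\beta_m}$ is increasing,
$$V^{\pi'}_{h,m}(s)\le\mathcal E_{\beta_m}\big(\pi'_h(\cdot|s),\overline Q_{h,m}(s,\cdot)\big)\le\overline V_{h,m}(s).$$
This proves (10). The same argument applies to $\pi'=\pi$, so $\underline V\le V^\pi\le\overline V$, and
$$\mathrm{Gap}_m(\pi)\le(\overline V_{1,m}-\underline V_{1,m})(s_1).\tag{11}$$

**One radius serves all agents.** Define
$$\varepsilon^t(x)=\begin{cases}80\,\iota\,\lambda^t(x)/n^t(x),&n^t(x)>0,\\2,&n^t(x)=0,\end{cases}\qquad\eta_{(t)}^2=10\sum_xd^t(x)\varepsilon^t(x).$$
Adjoin an absorbing state $\dagger$, which the true kernel never reaches. Define an auxiliary kernel by
$$\widetilde P_x=\mathsf T_{\overline V_{h+1,m},\,4\rho(x)}P_x\quad\text{if }n(x)>0,$$
and let $\widetilde P_x$ be the point mass at $\dagger$ if $n(x)=0$. Since $\rho(x)\ge K^{-1/2}$, Lemma 5(iii) gives $\mathsf h^2(P_x,\widetilde P_x)\le\varepsilon^t(x)$. By Lemma 6, the true and auxiliary trajectory laws $\mathbb P$ and $\mathbb Q$ of $\pi$ satisfy $\mathsf h(\mathbb P,\mathbb Q)\le\eta_{(t)}$.

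Let $R\in[0,H]$ be the total reward of $m$, where every step whose successor is $\dagger$ pays $1$ in place of its usual reward. Then $\mathcal E_{\beta_m}(\mathbb P,R)=V^\pi_{1,m}(s_1)$. Backward induction, using Lemma 8(ii) and the second inequality of Lemma 5(ii), gives $\overline V_{1,m}(s_1)\le\mathcal E_{\beta_m}(\mathbb Q,R)$. Lemma 7 now bounds $(\overline V_{1,m}-V^\pi_{1,m})(s_1)$.

For the lower value, use $-\underline V_{h+1,m}$ in place of $\overline V_{h+1,m}$, and let the steps with successor $\dagger$ pay $0$. The auxiliary value is then at most $\underline V_{1,m}(s_1)$, and the same Hellinger bound holds. Adding the two estimates yields
$$(\overline V_{1,m}-\underline V_{1,m})(s_1)\le\frac4{|\beta_m|}\log\Big(1+2\eta_{(t)}\sinh\frac{|\beta_m|H}2\Big)\le4H\Lambda_H(\beta_m)\eta_{(t)}.\tag{12}$$
With $\eta_k=\eta_{(\lceil k/2\rceil)}$, inequalities (11) and (12) prove (4).

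**Summing the radii.** By Lemma 8(i), $\varepsilon^t(x)\lesssim\iota\lambda^T(x)/(1+W^t(x))$. Since $v\le2\log(1+v)$ on $[0,1]$,
$$\sum_{t=1}^T\frac{d^t(x)}{1+W^t(x)}\le2\sum_{t=1}^T\log\frac{1+W^{t+1}(x)}{1+W^t(x)}\le2\log(1+T)\le2\iota.$$
Lemma 8(iii) therefore gives
$$\sum_k\eta_k^2\le2\sum_t\eta_{(t)}^2\lesssim\iota^2\sum_x\lambda^T(x)\lesssim HSA\iota^4.$$
By (4) and the Cauchy–Schwarz inequality,
$$\mathrm{Reg}(K)\le4H\sum_k\eta_k\lesssim\iota^2\sqrt{H^3SAK}.$$
The bound on $\mathrm{Reg}^\Phi(K)$ follows from (1). Finally, the output rule together with (11) and (12) gives
$$\max_m\frac{\mathrm{Gap}_m(\widehat\pi)}{\Lambda_H(\beta_m)}\le4H\min_k\eta_k\lesssim\iota^2\sqrt{\frac{H^3SA}K}.$$
This completes the proof of Theorem 3. ∎
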